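# Minimax Regret Exponents for Bayesian Optimization When the Success Probability Vanishes Polynomially at the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Bayesian optimization in which each experiment succeeds with an unknown, input-dependent probability. The existing regret analysis needs this probability to be positive at the optimum. We allow the optimum to lie on an edge or corner of the feasible set, where the probability may tend to zero. The objective belongs to a Matérn RKHS of smoothness $\nu>2$. Near the optimum, the feasible set is bounded by transversal $C^\beta$ hypersurfaces with $\beta\ge2$, and the success probability is at least a constant times a product of powers of the distances to them. For this class we determine the minimax regret up to logarithmic factors, both for the best successful experiment and for a reported one. A single algorithm attains both rates without knowing the boundaries, their number, their smoothness, or the powers. We also determine the exponents for the squared exponential kernel. The results concern the number of experiments, not computation.

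## 1 INTRODUCTION

Bayesian optimization (BO) is often applied to experiments that can return nothing: a synthesis misses the target phase, a training run diverges, or a robot falls. Iwazaki et al. [2025] modeled this by an unknown success probability $g$ and gave the first no-regret algorithm. It avoids inputs whose success probability is confidently below a threshold of order $t^{-\tau}$. This reduces the guaranteed sample size from $T$ to $T^{1-\tau}$, and they asked whether a loss of this kind is inherent.

Their analysis assumes $g(x^*)>0$ at the optimum $x^*$. For continuous $g$, this makes $x^*$ an ordinary local maximizer, so failure never limits the objective locally. Yet failure matters most when it does, for instance when performance improves with the learning rate until training stops converging. The learner must then locate a boundary that it can barely observe, estimate the objective along it, and obtain a success where successes are rarest. This paper determines what that costs.

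**Contributions** We work under the smoothness, transversality, and power-law conditions of Sec. 2.

- In Sec. 3, we give an algorithm whose best successful experiment has regret $T^{-1/\theta}$ and whose reported experiment has regret $T^{-1/\hat\theta}$, up to logarithmic factors. The exponents are explicit, and the algorithm takes no information about $g$.
- In Sec. 4, we prove matching lower bounds. The exponent $\theta$ is the largest of three terms. The first applies even if $g$ is known, the second even if the objective is known, and the third even if both are known. We also identify a regime in which a near-optimal algorithm must spend an inverse-polylogarithmic share of its budget on inputs with polynomially small success probability.
- In Sec. 5, we treat the squared exponential (SE) kernel. For one sufficiently smooth boundary in dimension $d\ge2$, with $g$ vanishing to order $\alpha$, the exponent has phase transitions at $\alpha=2/(d+4)$ and, as the boundary smoothness grows, at $\alpha=2$.

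**Related Works** The observation model and the best-success regret are due to Iwazaki et al. [2025]. Deterministic failures were studied by Bachoc et al. [2020] and Iwazaki et al. [2023]. Lindberg and Lee [2015] designed a heuristic for optima on the failure boundary. We know of no earlier minimax result for a success probability that decays to zero at the optimum.

Without failures, the optimal Matérn regret of a reported point is $T^{-\nu/(2\nu+d)}$ up to logarithms [Scarlett et al., 2017, Vakili et al., 2021]. Our lower bounds use bump functions as in the first of these papers. Astete-Morales et al. [2016] observed that scattering extra queries can make the best query converge faster than the reported point.

Several of our tools have precedents. Power-law decay at a boundary appears in support estimation [Härdle et al., 1995]. Line search followed by interpolation is a standard way to learn one smooth boundary [Korostelev, 1999, Castro and Nowak, 2008]. Our randomized proximal step is related to the convex approximation argument of Dudley [1974] and to perturbed leaders [Kalai and Vempala, 2005]. Adaptation by parallel runs follows Grill et al. [2015].

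## 2 PRELIMINARIES

**Problem Settings** Let $\mathcal X=[0,1]^d$. The objective $f$ and the measurable success function $g:\mathcal X\to[0,1]$ are unknown. At step $t\le T$, the learner picks $x_t$ and sees $c_t\sim\mathrm{Bernoulli}(g(x_t))$. It also sees a noisy value $y_t$ of $f(x_t)$ when $c_t=1$. We set $g=0$ outside $\mathcal X$, so a request there counts as a failed step.

**The Learner's Goal and Regret** Let $S=\{g>0\}$ and $f^*=\sup_S f$. After $T$ steps, the learner reports one successful query $\hat x$. We consider

$$r_T=f^*-\max_{t\le T:\,c_t=1}f(x_t),\qquad \hat r_T=f^*-f(\hat x).$$

Each is $\infty$ if the required point does not exist, and $r_T\le\hat r_T$. When the supremum is attained in $S$, $r_T$ is the regret of Iwazaki et al. [2025].

**Regularity Assumptions** The $C^\beta$ norm is the maximum of the sup norms of the partial derivatives of order at most $\lfloor\beta\rfloor$ and, for noninteger $\beta$, the $(\beta-\lfloor\beta\rfloor)$-Hölder constants of the highest ones.

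**Assumption 2.1 (Noise).** Given the past, $x_t$, and $c_t=1$, the noise $y_t-f(x_t)$ is centered and $\sigma$-sub-Gaussian.

**Assumption 2.2 (Smoothness of $f$).** The function $f$ has norm $\|f\|_{k_f}\le B$ in the reproducing kernel Hilbert space (RKHS) on $\mathbb R^d$ of a known Matérn kernel $k_f$ with smoothness $\nu>2$.

**Assumption 2.3 (Failure near the optimum).** Let $0\le M\le d$, $\alpha_1,\dots,\alpha_M\ge0$, $\beta\ge2$, and $L\ge1$. There are a maximizer $x^*$ of $f$ on $\overline S$ and functions $u_1,\dots,u_M$ on the ball $U$ of radius $1/L$ around $x^*$ such that:

1. $\|u_i\|_{C^\beta}\le L$, and the matrix with rows $\nabla u_i(x^*)$ has all $M$ singular values at least $1/L$.
2. On $U$, we have $g=0$ where some $u_i<0$, and $g\ge L^{-1}\prod_iu_i^{\alpha_i}$ where all $u_i>0$.

Each $u_i$ is the margin of one failure mechanism, and it need not vanish at $x^*$. The learner sees neither the margins nor the cause of a failure. The function $g$ may be discontinuous, and it is unrestricted outside $U$.

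**The Exponents** For $I\subseteq[M]$, write $\alpha_I=\sum_{i\in I}\alpha_i$. Define

$$\Gamma(k,a)=(2\nu+k+a)\min\left\{\frac1\nu,\ \frac{k+2a}{(k+4)\nu+2a}\right\},\qquad D=d+\sum_i(\alpha_i-1)_+,$$

$$\theta_{\rm face}=\max_{I\subseteq[M]}\Gamma(d-|I|,\alpha_I),\qquad \theta_{\rm edge}=\max_{i\le M}\left\{\alpha_i+\frac{d-1+\sum_{l\ne i}(\alpha_l-1)_+}{\beta}\right\},$$

with $\theta_{\rm edge}=0$ if $M=0$. The two minimax exponents will be

$$\theta=\max\{\theta_{\rm face},\ \theta_{\rm edge},\ \alpha_{[M]}\},\qquad \hat\theta=\max\{2+D/\nu,\ \theta_{\rm edge},\ \alpha_{[M]}\}.\tag{1}$$

**Notation** Let $J=\lceil\log_2T\rceil$ and $\mathcal D=\{1,2^{-1},\dots,2^{-3J}\}$. We write $|\cdot|$ for the maximum norm and $Q_R=[-R,R]^d$. Positive constants $c,C$, and the meaning of "large $T$", depend only on $(d,k_f,B,\sigma,\alpha,\beta,L)$. The notation $a\preceq b$ means $a\le CJ^Cb$.

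## 3 A NEAR-OPTIMAL STRATEGY UNDER VANISHING SUCCESS PROBABILITY

**Drawback of a Single Threshold** Consider a face of $S$ of dimension $k$, on which mechanisms of total order $a$ vanish. Reaching accuracy $\varepsilon$ there can require inputs with success probability about $\varepsilon^a$. Estimating $f$ at those same inputs costs $\varepsilon^{-a}$ trials per observation. It is cheaper to estimate $f$ farther inside and extrapolate.

**Warmup: One Known Face** The following calculation is only motivation. Sampling at distance $w$ from the face gives an estimate with error $w^\nu$, at cost $w^{-2\nu-k-a}$. The error has curvature about $w^{\nu-2}$. We will show that this leaves about $s^{-k}$ candidates for an $\varepsilon$-optimal point, where $s^2=\varepsilon/w^{\nu-2}$. Realizing all of them costs $s^{-k}\varepsilon^{-a}$. Balancing the two costs gives the second term in the minimum defining $\Gamma$. Taking $w^\nu=\varepsilon$, so that one candidate suffices, gives the first.

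**Charts** Fix $j\in\{0,\dots,d\}$ and put $v=e_1+\dots+e_j$. A *margin map* is a map $m=\mathrm{id}+p$ on $\mathbb R^d$ such that:

- $p_i=0$ for $i>j$;
- for $i\le j$, $p_i$ is constant along lines parallel to $v$, and $\|p_i\|_{C^\beta}\le1/(100d)$.

Thus $p$ is $\frac1{100}$-Lipschitz. So $m$ is a diffeomorphism, and the first two derivatives of $m^{-1}$ are bounded in terms of $d$. Put $S_m=\{m_1,\dots,m_j\ge0\}$. Let $G_m=\lambda\prod_{i\le j}m_i^{\alpha_i}$ where all these $m_i$ are positive, and $G_m=0$ elsewhere.

A *chart* is a tuple $(A,j,\alpha,\beta,\lambda)$ of guesses. Here $A$ is an invertible affine map with coefficients in $J^{-2d-4}\mathbb Z\cap[-2,2]$, and $\lambda\in\mathcal D$. The numbers $\alpha_1,\dots,\alpha_j\in[0,J]$ and $\beta\in[2,J]$ are multiples of $1/J$. The number of charts is $\preceq1$.

Inside the subroutines and their analysis, $\alpha$ and $\beta$ denote the chart's values, with $\alpha_i=0$ for $i>j$. Exponents computed from $(\alpha_1,\dots,\alpha_j,\beta)$ carry a prime.

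**Lemma 3.1 (A valid chart exists).** *Under Assumption 2.3 and for large $T$, there are a chart and a margin map $m^*$ such that:*

1. *On $Q_{10^5}$, $g\circ A\ge G_{m^*}$, and $g\circ A=0$ outside $S_{m^*}$.*
2. *The point $\bar x=A^{-1}(x^*)$ lies in $S_{m^*}$ and within $1/4$ of $x^0=\frac32(e_{j+1}+\dots+e_d)$.*
3. *$1/\lambda\preceq1$. The chart's orders are a sublist of the true orders rounded up, and its $\beta$ is the true one rounded down.*

We call this chart *valid*.

**Locating the Boundary** Index the lines parallel to $v$ by $Y=\{y\in\mathbb R^d:y_1=0\}$. A *sweep* has an accuracy $\eta$, a radius $R$, and repetition counts $n(y)$. Its spacing is $\ell=\eta^{1/\beta}$.

For each $y\in Y\cap\ell\mathbb Z^d\cap Q_R$, the sweep bisects the segment $y+[-R-1,R+1]v$ until its length is at most $\eta$. It tests a midpoint $x$ by querying $A(x)$ exactly $n(y)$ times. The midpoint replaces the upper endpoint if any trial succeeds, and the lower endpoint otherwise.

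A margin map $m$ is *consistent* with a sweep if every tested point with a success lies in $S_m$, and every tested point without one satisfies $n(y)G_m<J^2$.

The subroutine **Map**$(\varepsilon)$ returns $\hat m=\mathrm{id}$ if $j=0$. Otherwise it runs two sweeps, with all indices ranging over $[j]$.

1. Sweep with $\eta_1=\sqrt\varepsilon/J$, $R=5000$, spacing $\ell_1$, and
$$n(y)=\left\lceil J^2\lambda^{-1}\max_i\eta_1^{-\alpha_i}\ell_1^{-\sum_{l\ne i}\alpha_l}\right\rceil.$$
Choose any consistent $\tilde m$.
2. Sweep with $\eta=\varepsilon$, $R=100$, spacing $\ell$, and
$$n(y)=\Big\lceil J^3\lambda^{-1}\varepsilon^{-\alpha_i}\prod_{l\ne i}\max\{\ell,\tilde m_l(y)-\tilde m_i(y)\}^{-\alpha_l}\Big\rceil,$$
where $i$ minimizes $\tilde m_i(y)$. Return any $\hat m$ consistent with both sweeps.

The first sweep finds the corners roughly. The second gives extra trials to the few lines that pass near them.

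**Estimating and Querying** Put $\Phi=A\circ\hat m^{-1}$. A *depth vector* is $\rho\in\mathcal D^d$ with all $\rho_i\ge J\varepsilon$ and with $\rho_i=1$ for $i>j$. It defines the box $W=\prod_i[\rho_i,2\rho_i]$. Given $N\ge1$, let $w\in(0,1]$ solve

$$N=w^{-2\nu-d}\prod_{i\le d}\max\{\rho_i,w\}^{1-\alpha_i}.\tag{2}$$

The right side decreases strictly from $\infty$ to $1$, so $w$ is unique. It satisfies $w\le N^{-1/(2\nu+D')}$.

- **Fit** uses the nodes $x\in w\mathbb Z^d$ with $\rho_i+w\le\hat m_i(x)\le2\rho_i+5\nu w$ for all $i\le d$. It queries each $A(x)$ until it has $\lceil w^{-2\nu}\rceil$ successes. It returns the function $\mu$ of least RKHS norm that matches every sample mean within $Jw^\nu$.
- **Hedge** repeatedly draws $\zeta$ uniformly from $\prod_i[0,3\rho_i]$ and queries $\Phi(z(\zeta))$, where
$$z(\zeta)\in\arg\max_{z\in W}\Big\{\mu(\Phi(z))-\sum_i\kappa_i(z_i-\zeta_i)^2\Big\},\qquad\kappa_i=\frac{J^2w^{\nu-1}}{\min\{w,\rho_i\}}.$$
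- **Exploit** queries a maximizer $x$ of $\mu$ on $\Phi(W)$ until it succeeds. It then records $x$ with score $\mu(x)-J^2w^\nu$.

> **Algorithm 1** Map–Fit–Hedge
>
> **Require:** Budget $T$ and kernel $k_f$.
>
> 1. For each chart and each $\varepsilon\in\mathcal D$, call Map$(\varepsilon)$.
> 2. For each resulting $\hat m$, each depth vector, and each $N\in\{1,2,4,\dots,2^J\}$, call Fit, then Hedge and Exploit.
> 3. Report the recorded point with the highest score.
>
> The budget is split equally among all potential calls. A call stops when its share is spent. If Map or Fit returns nothing, the calls that depend on it are skipped.

The number of potential calls is $\preceq1$. The next three lemmas hold under Assumptions 2.1–2.3 for large $T$.

**Lemma 3.2 (Map).** *Take the valid chart and $\varepsilon\in\mathcal D$ with $\varepsilon\le T^{-c}$. Then Map needs $\preceq\varepsilon^{-\theta'_{\rm edge}}$ queries. If its share covers them, then with probability at least $1-Te^{-J^2}$ it returns $\hat m$ such that:*

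1. *$g(A(x))\ge cG_{\hat m}(x)$ whenever $x\in Q_5$ and $\hat m_i(x)\ge J\varepsilon$ for all $i\le j$.*
2. *For some depth vector, there is $z^\circ\in W$ with $f(\Phi(z^\circ))\ge f^*-CJ\varepsilon$.*

**Lemma 3.3 (Fit).** *With probability at least $1-2Te^{-J^2/(2\sigma^2)}$, every completed call of Fit, in every chart, has an error $E=(f-\mu)\circ\Phi$ satisfying*

$$|\nabla^rE|\le CJw^{\nu-r}\quad\text{on }W,\qquad r=0,1,2.\tag{3}$$

Define $s=\sqrt{\varepsilon/w^{\nu-2}}$ and $s_i=\min\{\rho_i,\ s\sqrt{\min\{1,\rho_i/w\}}\}$.

**Lemma 3.4 (Hedge).** *Suppose (3) holds, and fix any $z^\circ\in W$. With probability at least $\prod_is_i/(3\rho_i)$ over $\zeta$,*

$$f(\Phi(z(\zeta)))\ge f(\Phi(z^\circ))-dJ^2\varepsilon.$$

The optimum may lie at any distance from each boundary. The last lemma shows that these intermediate positions are no harder than the hardest face.

**Lemma 3.5 (Reduction to faces).** *If $N\ge\varepsilon^{-\theta'_{\rm face}}$ and $w^\nu>\varepsilon$, then $\prod_is_i\rho_i^{\alpha_i-1}\ge1/N$.*

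These lemmas give the upper bound. All proofs for this section are in Appendix B.

**Theorem 3.6 (Regret upper bound).** *Suppose Assumptions 2.1–2.3 hold. For all large $T$, with probability at least $1-1/T$, Algorithm 1 satisfies*

$$r_T\le(\ln T)^C\,T^{-1/\theta}\qquad\text{and}\qquad\hat r_T\le(\ln T)^C\,T^{-1/\hat\theta}.$$

For example, take $d=2$, $\nu=5/2$, and one $C^3$ boundary with $\alpha_1=1$. The two rates are $T^{-29/42}$ and $T^{-5/14}$. More generally, if $M=1$, $\alpha_1\le1$, and $\beta\ge\nu$, the reported point attains the failure-free rate $T^{-\nu/(2\nu+d)}$.

The theorem also covers continuous $g$ with $g(x^*)>0$. The only mechanisms are then the faces of the cube through $x^*$, which have order zero and any smoothness. Hence $\theta=\Gamma(d,0)$ and $\hat\theta=2+d/\nu$. So on the cube with $\nu>2$, the setting of Iwazaki et al. [2025] needs no polynomial loss of sample size.

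**Limitations of Our Analysis** We do not cover $\nu\le2$, $\beta<2$, or tangential intersections of boundaries. The budget is known in advance. The constants and logarithmic powers can be very large, and we give no efficient way to find a consistent margin map.

## 4 MATCHING LOWER BOUNDS

**Theorem 4.1 (Regret lower bound).** *Let the noise be independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Fix the parameters of Assumptions 2.2–2.3, with $B>0$ and $L\ge L_0(d,\alpha,\beta)$. For all large $T$ and every algorithm, some instance satisfying these assumptions has*

$$\mathbb P\big(r_T\ge cT^{-1/\theta}\big)\ge1/4,$$

*and some instance has $\mathbb P(\hat r_T\ge cT^{-1/\hat\theta})\ge1/4$. The algorithm may know all the parameters.*

The proof is in Appendix C. It obtains $\theta_{\rm face}$ and $2+D/\nu$ with a fixed $g$, obtains $\theta_{\rm edge}$ with a fixed $f$, and obtains $\alpha_{[M]}$ with both fixed. Thus ignorance of both functions gives no worse an exponent than ignorance of the harder one.

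The same proof shows that a polynomial loss of successes can be unavoidable at a boundary.

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose $\theta=\Gamma(d-|I|,\alpha_I)$ with $0<\alpha_I<2\nu/(\nu-1)$. Consider an algorithm that achieves $r_T\preceq T^{-1/\theta}$ with probability at least $3/4$ on every instance. On some instance, it makes in expectation at least $T/(\ln T)^C$ queries at points where $0<g\preceq T^{-\alpha_I/\theta}$. The logarithmic powers depend on the one in the hypothesis.*

## 5 EXPONENTS FOR THE SQUARED EXPONENTIAL RKHS

Let $\theta_\infty$ and $\hat\theta_\infty$ be the limits of (1) as $\nu\to\infty$. They are obtained by replacing $\Gamma(k,a)$ with $2\min\{1,(k+2a)/(k+4)\}$ and $2+D/\nu$ with $2$.

**Theorem 5.1.** *Replace the kernel in Assumption 2.2 by an SE kernel. Then Theorem 4.1 holds with $\theta_\infty$ and $\hat\theta_\infty$. For every $\delta>0$, Algorithm 1 run with a sufficiently smooth Matérn kernel has $r_T\le T^{-1/\theta_\infty+\delta}$ and $\hat r_T\le T^{-1/\hat\theta_\infty+\delta}$ with probability at least $1-1/T$, for all large $T$.*

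For one mechanism of order $\alpha$,

$$\theta_\infty=\max\left\{\frac{2d}{d+4},\ \frac{2d-2+4\alpha}{d+3},\ \alpha+\frac{d-1}\beta\right\}.$$

For $d\ge2$ and $\beta$ large enough in terms of $(d,\alpha)$, there are three regimes.

| Order | $\theta_\infty$ | Interpretation |
|---|---|---|
| $\alpha\le\frac2{d+4}$ | $\frac{2d}{d+4}$ | Failures leave the exponent unchanged. |
| $\frac2{d+4}<\alpha<2$ | $\frac{2d-2+4\alpha}{d+3}$ | Noise and failures both matter. |
| $\alpha\ge2$ | $\alpha+\frac{d-1}\beta$ | Knowing $f$ would not improve the worst-case exponent. |

## 6 CONCLUSIONS

For smooth objectives and smooth transversal failure boundaries with power-law success probability, we determined the minimax exponents of BO with stochastic failures. They are attained without knowledge of $g$, by estimating the objective away from the boundary and then trying randomized candidates close to it. A practical algorithm with these rates remains open.

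## A PRELIMINARIES FOR PROOFS

For both kernels, $\|\phi\|_{k_f}^2$ is a constant multiple of $\int|\mathcal F\phi|^2/\mathcal Fk_f$, where $\mathcal F$ is the Fourier transform [Wendland, 2005, Theorem 10.12]. For the Matérn kernel, $\mathcal Fk_f(\omega)\asymp(1+\|\omega\|_2^2)^{-\nu-d/2}$. We use four consequences:

- Functions satisfying Assumption 2.2 are $C$-Lipschitz.
- For a fixed $\phi\in C_c^\infty$ and $w\le1$, the Matérn norm of $\phi(\cdot/w)$ is at most $Cw^{-\nu}$.
- The SE RKHS embeds continuously in every Matérn RKHS.
- A polynomial times $k^{\rm SE}(\cdot,0)$ belongs to the SE RKHS.

The next two lemmas are standard, and we include their proofs.

**Lemma A.1.** *Let $\phi$ be defined on a cube of side $Kw$ in $\mathbb R^n$. Suppose some polynomial $P$ of degree at most $q$ has $|\nabla^r(\phi-P)|\le\eta w^{-r}$ there for $r\le2$. Suppose also that $|\phi|\le\eta$ on a translate of $w\{0,\dots,q\}^n$ inside the cube. Then $|\nabla^r\phi|\le C(n,q,K)\,\eta w^{-r}$ on the cube for $r\le2$.*

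*Proof.* We have $|P|\le2\eta$ on the grid, and the grid values determine $P$. Rescale to $w=1$ and use the equivalence of norms on polynomials of degree at most $q$. ∎

If $\|\phi\|_{C^\beta}\le1$, Taylor's theorem supplies $P$ with $q=\lfloor\beta\rfloor$ and $\eta=Cw^\beta$.

**Lemma A.2.** *If $\phi$ is in the Matérn RKHS and $w\le1$, then on each cube of side $Kw$ such a polynomial exists with $q=\lfloor\nu\rfloor$ and $\eta=C\|\phi\|_{k_f}w^\nu$.*

*Proof.* Split $\phi=\phi_{\rm lo}+\phi_{\rm hi}$ at frequency $1/w$. Cauchy–Schwarz gives $|\nabla^r\phi_{\rm hi}|\le C\|\phi\|_{k_f}w^{\nu-r}$ for $r\le2<\nu$. It gives the same bound for $\nabla^r\phi_{\rm lo}$ with $r=q+1>\nu$. Take the Taylor polynomial of $\phi_{\rm lo}$ of degree $q$. ∎

## B PROOFS OF SECTION 3

### B.1 Proof of Lemma 3.1

For $h=J^{-2},J^{-4},\dots,J^{-2d-2}$, the $d+1$ intervals $(h/J,hJ]$ are disjoint. Choose one that contains none of the values $u_i(x^*)\ge0$. Relabel so that $u_i(x^*)\le h/J$ for $i\le j$ and $u_i(x^*)>hJ$ for $j<i\le M$.

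Let $V$ have rows $\nabla u_1(x^*),\dots,\nabla u_j(x^*)$, followed by an orthonormal basis of their orthogonal complement. Both $V$ and $V^{-1}$ are bounded. Obtain $A$ by rounding the coefficients of $x\mapsto x^*+hV^{-1}(x-x^0)$. The rounding errors are at most $h/J^2$, so $A$ is invertible and $\bar x=x^0+O(1/J)$.

For large $T$, $A(Q_{10^7})\subset U$. On $Q_{10^7}$, we have $u_i\circ A\ge h$ for $j<i\le M$, and

$$u_i(A(x))/h=x_i+\varphi_i(x),\qquad\|\varphi_i\|_{C^\beta}=O(1/J),\qquad i\le j.$$

For $y\in Y\cap Q_{10^6}$, this function has a unique zero on the line through $y$. Write the zero as $y-(y_i+p_i(y))v$, so that

$$p_i(y)=\varphi_i\big(y-(y_i+p_i(y))v\big).$$

The implicit function theorem bounds $\|p_i\|_{C^\beta}$ by a constant. The displayed identity then improves the bound to $O(1/J)$.

Multiply $p_i$ by a fixed smooth cutoff supported inside $Q_{10^6}$ and equal to one on $Q_{2\cdot10^5}$. Extend it to be constant along $v$. For large $T$, this defines a margin map $m^*$.

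On each line meeting $Q_{10^5}$, the functions $m_i^*$ and $u_i\circ A/h$ have the same zero. Their slopes are $1$ and $1+O(1/J)$. They therefore have the same sign, and their ratio is in $[1/2,2]$.

Items 1 and 2 follow, with a dyadic $\lambda\asymp h^{\alpha_{[M]}}$. Rounding the orders up costs a constant factor, since $m^*$ is bounded on $Q_{10^5}$. Rounding $\beta$ down preserves $\lfloor\beta\rfloor$ and at most doubles the norms. This gives item 3. ∎

### B.2 Proof of Lemma 3.2

Indices in this subsection range over $[j]$ unless stated otherwise. The gaps $m_l-m_i$ are constant on each line. Call a line *$i$-clear* for $m$ if $m_l-m_i\ge\ell$ on it for all $l\ne i$. Call a sweep *adequate* for $m$ if, for every $i$, each swept $i$-clear line satisfies

$$n(y)\,\lambda\,\eta^{\alpha_i}\prod_{l\ne i}(m_l-m_i)^{\alpha_l}\ge J^2.$$

**Lemma B.1.** *Suppose $m$ and $m'$ are consistent with a sweep that is adequate for both. Let $R\ge100$, and let $\ell$ be small enough in terms of $\lfloor\beta\rfloor$. Then*

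$$|m_i'(x)-m_i(x)|\le C\eta+m_i(x)/24\qquad\text{for all }x\in S_m\cap Q_{R/20}\text{ and all }i.$$

*Proof.* Let $\delta_i=m_i'-m_i$. It is constant on lines and $\frac1{50}$-Lipschitz.

*Step 1: clear lines.* Take a swept line that is $i$-clear for $m$, with final endpoints $x^-$ and $x^+$. We claim $m_i(x^-)<\eta$. If $x^-$ is the initial endpoint, then $m_i(x^-)<0$. Otherwise all trials at $x^-$ failed. In that case $m_i(x^-)\ge\eta$ would give $n(y)G_m(x^-)\ge J^2$, contradicting consistency.

Hence $m_i(x^+)<2\eta$. Also $m_i'(x^+)\ge0$, since $x^+$ is the initial endpoint or had a success. So $\delta_i\ge-2\eta$. By symmetry, $|\delta_i|\le2\eta$ on swept lines that are $i$-clear for both maps.

*Step 2: extrapolation.* Fix $x\in Q_{R/20}$, and put

$$\Delta_i=\max_l\max\{(m_i-m_l)(x),\ (m_i'-m_l')(x)\}\in[0,\ R/10+1/50].$$

For $t\ge0$, a move by $-te_i$ raises each gap $m_l-m_i$ with $l\ne i$ by at least $0.98t$, and likewise for $m'$. All these gaps are therefore nonnegative at $x'=x-2\Delta_ie_i$.

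Let $\pi x=x-x_1v\in Y$ and $q=\lfloor\beta\rfloor$. Then $|\pi x'|\le R/2+1$. The gaps are $2.02$-Lipschitz. Thus every $y\in Y$ within $(q+1)\ell$ of $\pi(x'-4(q+2)\ell e_i)$ is $i$-clear for both maps and lies in $Q_R$.

These points include a grid of swept lines with $q+1$ points per axis, within $C\ell$ of $\pi x'$. Lemma A.1 on $Y$ gives $|\delta_i(x')|\le C(\eta+\ell^\beta)\le C\eta$. For $d=1$ there is only one line, and this is Step 1. Consequently,

$$|\delta_i(x)|\le C\eta+\Delta_i/25.$$

*Step 3: removing $\Delta_i$.* Suppose also $x\in S_m$, and let $b=\max_l(-m_l'(x))_+$. At $x$, we have $\Delta_i\le m_i+|\delta_i|+b$. Hence, for every $i$,

$$|\delta_i|\le C\eta+(m_i+b)/24.$$

If $b>0$, an index attaining $b$ has $|\delta_i|=m_i+b$, which forces $b\le C\eta$. Substituting proves the lemma. ∎

*Proof of Lemma 3.2.* If $j=0$, item 1 is Lemma 3.1 and item 2 holds with $z^\circ=\bar x$. Assume $j\ge1$.

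*Cost.* Each bisection has at most $CJ$ tests. The first sweep costs

$$\preceq\max_i\varepsilon^{-\frac12\left[\alpha_i+(d-1+\sum_{l\ne i}\alpha_l)/\beta\right]}\le\varepsilon^{-\theta'_{\rm edge}},$$

because $\sum_{l\ne i}\alpha_l\le d-1+\sum_{l\ne i}(\alpha_l-1)_+$.

For the second sweep, fix $i$. Send $y\in Y$ to the vector formed by the gaps $(\tilde m_l-\tilde m_i)(y)$, $l\ne i$, and by $y_{j+1},\dots,y_d$. The linear part of this map shrinks distances by at most a factor of two, and the remainder is $\frac1{50}$-Lipschitz. So each cube of side $\ell$ receives $O(1)$ swept lines. The lines assigned to $i$ therefore cost

$$\preceq\varepsilon^{-\alpha_i}\ell^{-(d-j)}\prod_{l\ne i}\sum_{n\le C/\ell}(n\ell)^{-\alpha_l}\preceq\varepsilon^{-\alpha_i}\ell^{-(d-1)-\sum_{l\ne i}(\alpha_l-1)_+}\le\varepsilon^{-\theta'_{\rm edge}}.$$

*Consistency.* All tested points lie in $Q_{10^5}$. A test with $n(y)G_{m^*}\ge J^2$ has no success with probability at most $e^{-J^2}$. So, with probability at least $1-Te^{-J^2}$, the map $m^*$ is consistent with both sweeps. In particular, $\tilde m$ and $\hat m$ exist.

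*Adequacy.* The first sweep is adequate for every margin map. Let $m$ be consistent with it, and take a line of the second sweep that is $i$-clear for $m$. The point of this line with $m_i=0$ lies in $S_m\cap Q_{201}$. Apply Lemma B.1 there to $m$ and $\tilde m$. Since $\ell\ge\sqrt\varepsilon=J\eta_1$, we get for $l\ne i$

$$|(\tilde m_l-\tilde m_i)-(m_l-m_i)|\le C\eta_1+\frac{m_l-m_i}{24}\le\frac{m_l-m_i}2.$$

Thus the second sweep uses the index $i$ on this line, with gaps at most $3/2$ times those of $m$. The extra factor $J$ in $n(y)$ absorbs this constant. The second sweep is therefore adequate for both $m^*$ and $\hat m$.

*Conclusion.* Apply Lemma B.1 to the second sweep with $(m,m')=(\hat m,m^*)$. At the points in item 1, it gives $m_i^*\ge\hat m_i/2$, which proves that item.

With $(m,m')=(m^*,\hat m)$, it gives $\hat m_i(\bar x)\ge-C\varepsilon$. For all $i\le d$, put $z_i^\circ=\max\{\hat m_i(\bar x),2J\varepsilon\}$. Let $\rho_i$ be the largest element of $\mathcal D$ not exceeding $z_i^\circ$. Since $|\bar x-x^0|\le1/4$, this is a depth vector and $z^\circ\in W$. Finally, $|z^\circ-\hat m(\bar x)|\le CJ\varepsilon$ and $f\circ\Phi$ is $C$-Lipschitz, which proves item 2. ∎

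### B.3 Proof of Lemma 3.3

At most $T$ sample means are formed. By the sub-Gaussian Azuma–Hoeffding inequality and a union bound, each is within its tolerance $Jw^\nu$ of the true value, with the stated probability. Then $f$ is feasible in Fit. Hence $\|f-\mu\|_{k_f}\le2B$, and $|(f-\mu)\circ A|\le2Jw^\nu$ at the nodes.

Fix $z\in W$, and let $x=\hat m^{-1}(z)$ and $q=\lfloor\nu\rfloor$. On the cube $x+[(q+2)w,(2q+3)w]^d$, each $\hat m_i-z_i$ lies in $[w,5\nu w]$. This cube therefore contains a grid of nodes with $q+1$ points per axis.

The coefficients of $A$ are bounded, so the approximation in Lemma A.2 also holds for $(f-\mu)\circ A$. Lemma A.1 bounds its $r$-th derivatives at $x$ by $CJw^{\nu-r}$. The chain rule for $\hat m^{-1}$, together with $w\le1$, gives (3). No constant here depends on the chart. ∎

### B.4 Proof of Lemma 3.4

By (3), for large $T$ and every $i$, we have $\|\nabla^2E\|_{\rm op}\le\kappa_i$ and $|\partial_iE|\le\kappa_i\rho_i$ on $W$. Define

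$$\psi(z)=E(z)+\sum_i\kappa_i(z_i-\zeta_i)^2,\qquad\zeta_i^\circ=z_i^\circ+\frac{\partial_iE(z^\circ)}{2\kappa_i}\in\left[\frac{\rho_i}2,\frac{5\rho_i}2\right].$$

Taylor's theorem on the convex set $W$ gives

$$\psi(z)-\psi(z^\circ)\ge\sum_i\left[2\kappa_i(\zeta_i^\circ-\zeta_i)(z_i-z_i^\circ)+\frac{\kappa_i}2(z_i-z_i^\circ)^2\right]\ge-2\sum_i\kappa_i(\zeta_i-\zeta_i^\circ)^2.$$

The point $z(\zeta)$ maximizes $f\circ\Phi-\psi$ on $W$. Comparing it with $z^\circ$ yields

$$f(\Phi(z(\zeta)))\ge f(\Phi(z^\circ))-2\sum_i\kappa_i(\zeta_i-\zeta_i^\circ)^2.$$

By definition, $\kappa_is_i^2\le J^2\varepsilon$. So the claim holds whenever $|\zeta_i-\zeta_i^\circ|\le s_i/2$ for all $i$. Since $s_i\le\rho_i$, this box lies in the support of $\zeta$ and has the stated probability. ∎

### B.5 Proof of Lemma 3.5

We have $\sqrt\varepsilon\le s\le w$ and $s_i\ge\sqrt{\varepsilon\rho_i}$. Put

$$b_i=w\max\{\rho_i,w\}^{\alpha_i-1},\qquad h_i=s_i\rho_i^{\alpha_i-1},$$

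so that $1/N=w^{2\nu}\prod_ib_i$. We label each index either *free*, with $b_i\ge w$ and $h_i\ge s$, or *active*, with $b_i\ge w^{\alpha_i}$ and $h_i\ge\varepsilon^{\alpha_i}$.

- If $\alpha_i<1$ and $\rho_i\ge w$, then $s_i=s$ and $i$ is free. This includes all $i>j$. In every other case, $b_i\ge w^{\alpha_i}$.
- Among the other cases, $\alpha_i\ge1/2$ gives $h_i\ge\sqrt\varepsilon\rho_i^{\alpha_i-1/2}\ge\varepsilon^{\alpha_i}$. Likewise, $s_i=\rho_i$ gives $h_i=\rho_i^{\alpha_i}\ge\varepsilon^{\alpha_i}$. These indices are active.
- What remains is $\alpha_i<1/2$, $\rho_i<w$, and $s_i=s\sqrt{\rho_i/w}$. Then $b_i=w^{\alpha_i}\ge w$ and $h_i=sw^{-1/2}\rho_i^{\alpha_i-1/2}\ge s$, so $i$ is free.

Let $I\subseteq[j]$ be the active set. Put $k=d-|I|$, $a=\alpha_I$, and $\omega=(k+2a)/((k+4)\nu+2a)$. Then

$$w^{2\nu+k+a}\le1/N\le\varepsilon^{\Gamma(k,a)},$$

so $w\le\varepsilon^{\min\{1/\nu,\omega\}}$. Since $w^\nu>\varepsilon$, the minimum equals $\omega$. Therefore

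$$\prod_ih_i\ge s^k\varepsilon^a\ge\varepsilon^{a+k/2-\omega k(\nu-2)/2}=\varepsilon^{\omega(2\nu+k+a)}=\varepsilon^{\Gamma(k,a)}\ge1/N.\qquad∎$$

### B.6 Proof of Theorem 3.6

Take the valid chart. Let $\varepsilon$ be the smallest element of $\mathcal D$ with $\varepsilon^{-\theta}\le T/J^K$, where $K$ is a constant chosen below. Since $\theta\ge\Gamma(d,0)\ge2/5$, we have $\varepsilon\asymp(T/J^K)^{-1/\theta}$.

Removing mechanisms does not increase the exponents in (1), and rounding changes them by $O(1/J)$. Hence $\varepsilon^{-\theta'}\le C\varepsilon^{-\theta}$. Choose a power of two $N\asymp\varepsilon^{-\theta}$ with $N\ge\varepsilon^{-\theta'}$, and take $\rho$ and $z^\circ$ from Lemma 3.2.

Each relevant call needs $\preceq N$ queries, as we now check. The logarithmic powers in these bounds do not depend on $K$, so a large $K$ makes every call fit within its share. We use that $\lceil J^2/p\rceil$ independent trials, each with success probability at least $p$, all fail with probability at most $e^{-J^2}$.

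- *Map.* The bound is Lemma 3.2.
- *Fit.* Since $w\le N^{-1/(2\nu+D')}\to0$, all nodes lie in $Q_5$. There are at most $C\prod_i(\max\{\rho_i,w\}/w)$ of them. Each has success probability at least $c\lambda\prod_i\max\{\rho_i,w\}^{\alpha_i}$. By (2), the total cost is $\preceq N$.
- *Hedge, if $w^\nu>\varepsilon$.* Every point of $\Phi(W)$ has success probability at least $c\lambda\prod_i\rho_i^{\alpha_i}$. By Lemmas 3.4 and 3.5, each query is both successful and $CJ^2\varepsilon$-optimal with probability at least $c\lambda/N$.
- *Exploit, if $w^\nu\le\varepsilon$.* By (3), its query point is $CJ\varepsilon$-optimal. It succeeds with probability at least $c\lambda\varepsilon^{\alpha_{[j]}}\ge c\lambda/N$.

Thus $r_T\le CJ^2\varepsilon$.

For $\hat r_T$, repeat the argument with $\hat\theta$ in place of $\theta$. Now $N\ge\varepsilon^{-2-D'/\nu}$, which forces $w^\nu\le\varepsilon$. So Exploit records a point with score at least $f^*-CJ^2\varepsilon$. By Lemma 3.3, every recorded score, from any chart, is at most the true value of its point. Hence $\hat r_T\le CJ^2\varepsilon$.

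The exceptional events have total probability at most $CTe^{-cJ^2}\le1/T$. ∎

## C PROOFS OF SECTIONS 4 AND 5

### C.1 Proof of Theorem 4.1

Let $u_i(x)=(x_i-\frac14)(\frac34-x_i)$ for $i\le M$. On $\mathcal X$, set $g_0=\prod_iu_i^{\alpha_i}$ where all $u_i>0$, and $g_0=0$ elsewhere.

Fix $I\subseteq[M]$, and put $k=d-|I|$ and $a=\alpha_I$. Define

$$f_0=-b\,k^{\rm SE}(\cdot,0)\sum_{i\in I}u_i,$$

with $b>0$ small enough that $\|f_0\|_{k_f}\le B/2$. On $\{g_0>0\}$, we have $f_0\le-c\sum_{i\in I}u_i\le0$.

Draw $\xi$ with independent coordinates, uniform on $\{\frac14,\frac34\}$ for $i\in I$ and uniform on $[\frac13,\frac25]$ otherwise. Then $\xi$ lies in the closure of $\{g_0>0\}$, and $f_0(\xi)=0$. Conditions 1–2 of Assumption 2.3 hold around $\xi$ when $L\ge L_0$. For all $x$ and $r>0$,

$$\mathbb P(\|x-\xi\|_2\le r)\le Cr^k.\tag{4}$$

Let $\phi(x)=\exp(1-1/(1-\|x\|_2^2))$ on the open unit ball, and $\phi=0$ elsewhere. On that ball, $\phi(x)\le1-\|x\|_2^2$.

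**Both functions known.** Take $I=[M]$ and the instance $(f_0,g_0)$. Every $\varepsilon$-optimal point has $g_0\le C\varepsilon^a$, so $\mathbb P(r_T\le\varepsilon)\le CT\varepsilon^a$. If $a>0$, this gives the lower bound $cT^{-1/\alpha_{[M]}}$.

**Unknown objective.** Keep $g_0$. Let $f_\xi=f_0+h\phi((\cdot-\xi)/w)$, with $h=cw^\nu$ small enough that $\|f_\xi\|_{k_f}\le B$. The optimum is $h$, attained at $\xi$. For $\varepsilon<h$, any $\varepsilon$-optimal $x$ with $g_0(x)>0$ satisfies

$$g_0(x)\le C\varepsilon^a,\qquad\|x-\xi\|_2\le s:=w\sqrt{\varepsilon/h}.\tag{5}$$

Let $P_0$ and $P_\xi$ be the laws of the run under $f_0$ and $f_\xi$. On the support of the bump, $g_0\le Cw^a$. The chain rule for relative entropy and (4) give

$$\mathbb E_\xi\,\mathrm{KL}(P_0\|P_\xi)=\frac1{2\sigma^2}\,\mathbb E_{P_0}\sum_tg_0(x_t)\,\mathbb E_\xi(f_\xi-f_0)^2(x_t)\le CTh^2w^{k+a}.$$

Choose $w=cT^{-1/(2\nu+k+a)}$ with $c$ small. By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_\xi$ is then at most $1/4$.

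Under $P_0$, the run is independent of $\xi$. By (4), the probability of a successful query satisfying (5) is at most

$$CT\varepsilon^as^k\le CT\varepsilon^{a+k/2}w^{-k(\nu-2)/2}.\tag{6}$$

Take $I$ attaining $\theta_{\rm face}$, so that $k+2a>0$. Set $\varepsilon=c'T^{-1/\Gamma(k,a)}$. Since $\Gamma(k,a)\le(2\nu+k+a)/\nu$, we have $\varepsilon<h$ for small $c'$. The exponent of $T$ in (6) is

$$\frac{(k+4)\nu+2a}{2(2\nu+k+a)}-\frac{k+2a}{2\Gamma(k,a)}\le0.\tag{7}$$

So (6) is at most $1/2$ for small $c'$. It follows that $\mathbb E_\xi P_\xi(r_T\le\varepsilon)\le3/4$, and some $\xi$ gives the bound with $\theta_{\rm face}$.

For $\hat r_T$, take $I=\{i:\alpha_i>1\}$, so that $k+a=D$. Set $\varepsilon=c'h$. For small $c'$, each ball of radius $s$ contains $\xi$ with probability at most $1/2$. This also holds for $k=0$, because $\xi$ then has at least two separated, equally likely values. Thus $\mathbb E_\xi P_\xi(\hat r_T\le\varepsilon)\le3/4$. Since $\varepsilon\asymp T^{-\nu/(2\nu+D)}$, this gives the term $2+D/\nu$.

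**Unknown boundary.** Suppose $\theta_{\rm edge}>0$, and let $i$ attain it. Take $I=\{i\}\cup\{l:\alpha_l>1\}$ and keep $f_0$. With $\eta=\ell^\beta$, define

$$u_i^\xi=u_i+\eta\,\phi((\cdot-\xi)/\ell),\qquad g_\xi=\max\{u_i,u_i^\xi/2\}^{\alpha_i}\prod_{l\ne i}u_l^{\alpha_l}.$$

The formula for $g_\xi$ applies where $u_i^\xi$ and all other $u_l$ are positive, and $g_\xi=0$ elsewhere.

Move $\xi$ outward by $\eta/4$ in coordinate $i$. For small $\ell$, the resulting point has $u_i^\xi>0$, all other $u_l\ge0$, and $f_0\ge c\eta$. So the new optimum is at least $c\eta$, and it is attained within distance $\ell$ of $\xi$. The perturbation has bounded $C^\beta$ norm and gradient $O(\ell^{\beta-1})$. Hence $(f_0,g_\xi)$ satisfies Assumption 2.3 for $L\ge L_0$.

We have $g_\xi\ge g_0$. The two differ only where $\|x-\xi\|_2<\ell$ and $u_i<\eta$, and there $g_\xi\le C\eta^{\alpha_i}\ell^{a-\alpha_i}$. Couple the two runs by using the same noise, the same internal randomness, and the same uniform variables for the labels. By (4), the average probability that they ever differ is at most

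$$CT\eta^{\alpha_i}\ell^{k+a-\alpha_i}=CT\eta^{\theta_{\rm edge}}.$$

This is at most $1/2$ for $\eta=cT^{-1/\theta_{\rm edge}}$. When the runs agree, every success has $f_0\le0$, so $r_T\ge c\eta$.

Taking the largest of these bounds, and using $\hat r_T\ge r_T$, completes the proof. ∎

### C.2 Proof of Corollary 4.2

Use the unknown-objective construction for the given $I$. Let $\varepsilon\preceq T^{-1/\theta}$ be the assumed regret bound. The condition $a<2\nu/(\nu-1)$ says that the second term in the minimum defining $\Gamma$ is strictly smaller. Hence $\varepsilon<h$ for large $T$, and (7) is an equality. In particular, $\varepsilon^as^k\preceq1/T$.

Let $Z$ count the queries with $0<g_0\le C\varepsilon^a$. The hypothesis and the total variation bound imply that, under $P_0$, a successful query satisfies (5) with average probability at least $1/2$. This probability is at most $C\varepsilon^as^k\,\mathbb E_{P_0}Z$. Therefore $\mathbb E_{P_0}Z\ge T/(\ln T)^C$ on the admissible instance $(f_0,g_0)$. ∎

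### C.3 Proof of Theorem 5.1

The upper bounds follow from Theorem 3.6 and the embedding in Appendix A, by taking $\nu$ large.

For the lower bounds, define $f_0$ with the given SE kernel. Only the unknown-objective construction changes. Use $f_\xi=f_0+hk_f(\cdot,\xi)$ with $h=cT^{-1/2}$. The relative entropy is at most $Th^2/(2\sigma^2)$, so the total variation bound still holds.

On $\mathcal X$, we have $1-k_f(x,\xi)\ge c\|x-\xi\|_2^2$. So (5) holds with $s=C\sqrt{\varepsilon/h}$, and (6) becomes $CT^{1+k/4}\varepsilon^{a+k/2}$. This is at most $1/2$ for $\varepsilon=c'T^{-1/\Gamma}$, where $\Gamma=2\min\{1,(k+2a)/(k+4)\}$. For $\hat r_T$, the choice $\varepsilon=c'h$ gives the exponent $2$. ∎
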